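# No Choice of Pseudo-Examples Makes Weighted Bootstrapping Efficient for Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted bootstrapping (WB) explores by refitting a reward model with random exponential weights on the observations and on an initial set of pseudo-examples. Without features it coincides with Thompson sampling, and Vaswani et al. asked whether bootstrapping remains near-optimal for generalized linear models. We show that WB does not, however the pseudo-examples are chosen. Fix $\gamma\in(0,1)$. For logistic rewards with one feature that is uniform on $[0,1]$, every finite set of pseudo-examples leads to $\Omega(T^{1-\gamma})$ regret on some fixed instance. We then bound the parameters by a constant depending only on $\gamma$, and let the pseudo-examples be tuned to this bound and to the horizon. In dimension $\lceil\log T\rceil$, any $N$ pseudo-examples of any norms still give regret at least $T^{1-\gamma}$, up to factors polylogarithmic in $T$ and $N$. This holds with i.i.d. contexts and one known arm, on instances where linear Thompson sampling has constant regret. We also prove a version in which both arms are learned.

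## 1 Introduction

In a contextual bandit problem, an agent repeatedly sees a feature vector, selects an arm and observes the reward of that arm alone. Its *regret* is the reward lost by not knowing how rewards depend on features. For binary rewards, the standard model of this dependence is logistic regression. Over $T$ rounds in $d$ dimensions, optimistic algorithms attain $\tilde O(d\sqrt T)$ regret [4, 5]. Algorithms that add suitably scaled noise to the rewards or the loss [9] attain $\tilde O(d^{3/2}\sqrt T)$ regret after a warm-up [7, 12]. Both approaches need confidence sets or noise scales derived for the model at hand.

Bootstrapping needs only a routine for fitting the model. Vaswani et al. [15] showed that resampling with replacement, with one pseudo-example of each label, can have $\Omega(T^{1-\gamma})$ regret for every $\gamma>0$. In its place they proposed *weighted bootstrapping* (WB), which gives each example an independent exponential weight [10, 14]. For Bernoulli rewards without features, WB is exactly Thompson sampling (TS), and the pseudo-examples act as the prior [11, 15]. With a single pseudo-reward, it is asymptotically optimal for general rewards in $[0,1]$ [13]. For contextual problems, [15] recommended $O(d)$ pseudo-examples, reported good results with logistic regression, and asked whether bootstrapping is near-optimal for generalized linear models.

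The known negative results leave this question open for WB. Bootstrapping without pseudo-examples can have linear regret [8, 11, 16], but pseudo-examples are the proposed cure. The closest result is due to Hamidi and Bayati [6]. They showed that linear TS without variance inflation, which corresponds to *additive Gaussian* weights, can have linear regret when $d=\Omega(\log T)$. To our knowledge, no lower bound for exponential weights was known that holds for every choice of pseudo-examples.

We first show that every finite set of pseudo-examples gives near-linear regret on a fixed one-dimensional instance (Section 3). The set may be random and may depend on the context distribution. In Section 4, we show that tuning the set to the horizon and to a bound on the parameters does not help once $d\ge\log T$. The failure differs from that in [6], since uninflated linear TS has constant regret on our main family of instances (Section 4.3).

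The obstruction in Section 4 is geometric. To recover from bad luck in some direction, WB needs a pseudo-example with a sizeable component in that direction, unless the pseudo-examples already form a strong prior there. Suppose their convex hull reaches far in every direction. Then, along the normal of any facet, at least $d$ of them are sizeable at once. Together they form a prior that takes exponentially many rounds in $d$ to escape.

## 2 Background

Section 2.1 defines the bandit problem and Section 2.2 defines the algorithm. Norms are Euclidean. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.1 Bandits Framework

There are two arms, with parameters $\theta_1^*,\theta_2^*\in\mathbb R^d$. Let $g(s)=1/(1+e^{-s})$. In round $t$ the agent sees a context $x_t$ with $\|x_t\|\le1$, selects an arm $j_t$, and receives a Bernoulli reward with mean $g(\langle x_t,\theta^*_{j_t}\rangle)$. The regret is
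$$R(T)=\sum_{t=1}^T\Big[\max_j g(\langle x_t,\theta_j^*\rangle)-g(\langle x_t,\theta^*_{j_t}\rangle)\Big].$$

### 2.2 Weighted Bootstrapping

A context $x$ with label $y\in\{0,1\}$ has likelihood $g(\langle z,\theta\rangle)$, where $z=(2y-1)x$. We therefore identify each example with its signed vector $z$.

Arm $j$ has a history $\mathcal D_j$ of observed examples and a *pseudo-sample* $Z_j$. The pseudo-sample is a finite multiset of vectors of arbitrary norms, fixed before the first round. In every round, WB draws fresh independent weights $w_i\sim\mathrm{Exp}(1)$. The bootstrap sample $\tilde\theta_j$ maximizes the weighted log-likelihood, or equivalently minimizes
$$F(\theta)=\sum_{z_i\in Z_j\cup\mathcal D_j}w_i\,f(\langle z_i,\theta\rangle),\qquad f(s)=-\log(2g(s)).$$
WB selects the arm with the larger value of $\langle x_t,\tilde\theta_j\rangle$, breaking ties uniformly at random.

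We assume that the origin is interior to the convex hull of $Z_j$. This is exactly the condition for the first sample to exist and be unique. The pseudo-samples suggested in [15] consist of $4d$ examples built from the covariance matrix of the contexts, or of $O(d)$ Gaussian vectors.

The function $f$ is convex and decreasing, with $f(0)=0$, $f''(s)=g(s)g(-s)$ and $\max\{-1,-s/2\}\le f(s)\le|s|$. We also use
$$\psi(s)=-sf'(s)=s\,g(-s)<1,$$
which measures how strongly an example with margin $s$ pushes $\theta$ away from the origin.

## 3 Inefficiency in One Dimension

In this section, we show that a single feature is enough to give WB the near-linear regret that [15] proved for resampling. Both arms are learned, and the instance does not depend on $T$.

**Theorem 1.** *Let $d=1$ and let the contexts be i.i.d. uniform on $[0,1]$. Let $Z_1,Z_2$ be any pseudo-samples, possibly random, that do not depend on $T$. For every $\gamma\in(0,1)$ there is an $r>0$ such that, for $\theta_1^*=3r$ and $\theta_2^*=2r$, WB has*
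$$\mathbb E[R(T)]=\Omega(T^{1-\gamma}).$$

*Proof.* The full argument is in Appendix A. As in [15], we exhibit an unlucky history after which arm 1 is abandoned. For large $r$, every pseudo-example $z$ has $\psi(rz)\le e^{-\Omega(r)}$. Each zero reward at a context of size about $1/r$ then multiplies our bound on $\mathbb P(\tilde\theta_1\ge r)$ by $e^{-\Omega(r)}$. Such an observation has probability $\Omega(1/r)$, which gives $\gamma=O((\log r)/r)$. ∎

This instance is easy, since arm 1 is better in every context. If the feature is discarded, WB with one pseudo-example of each label becomes TS and has $O(\log T)$ regret [1, 15]. Giving WB the correct model therefore raises its regret from logarithmic to near-linear.

## 4 Inefficiency with Bounded Parameters

The parameter $r$ in Theorem 1 depends on the pseudo-samples. One might hope that a pseudo-sample tuned to the horizon and to a bound on the parameters does better. We describe a family of instances in Section 4.1 and rule this out in Section 4.2. Section 4.3 compares WB with TS, and Section 4.4 treats two unknown arms.

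### 4.1 Construction

Fix $\gamma\in(0,1)$ and put $B=e^{50/\gamma}$. Take $v\in\mathbb R^d$ with $1\le\|v\|\le B$, and $p\in(0,1]$. Let $x^*=v/\|v\|^2$, and let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $v^\perp$.

In the instance $I(v,p)$, the contexts are i.i.d. Each equals $x^*$ with probability $p$ and is otherwise uniform on $\{\pm e_1,\dots,\pm e_{d-1}\}$. The parameters are $\theta_1^*=3v$ and $\theta_2^*=2v$. As in the lower bound of [15], the agent knows arm 2 and uses $\tilde\theta_2=\theta_2^*$.

Both arms have mean $1/2$ at $\pm e_l$. At $x^*$, the gap is $\Delta=g(3)-g(2)\approx0.07$. Thus neither the gap nor the reward variances are small.

### 4.2 Lower Bound

**Theorem 2.** *Let $T\ge3$ and $d\ge\max\{3,\log T\}$. For every pseudo-sample of $N$ vectors in $\mathbb R^d$, there is an instance $I(v,p)$ on which WB has*
$$\mathbb E[R(T)]\ge\frac{T^{1-\gamma}}{(B\,d\log N)^C}-1 .$$

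*Proof.* The full argument is in Appendix B. The contexts $\pm e_l$ reveal $\theta_1^*$ on $v^\perp$, which leaves a one-dimensional problem (Lemmas 3 to 5). A facet normal gives a direction in which either many pseudo-examples are sizeable or none is (Lemma 1). Along this direction, either arm 1 is never tried, or it is abandoned after $O(\gamma\log T)$ zero rewards (Lemma 2). ∎

For $d=\lceil\log T\rceil$ and any $N\le\exp(T^{o(1)})$, the bound is $T^{1-\gamma-o(1)}$. Hence no such initialization has a guarantee of the form $K\cdot\mathrm{poly}(d)\cdot T^{1-\epsilon}$ with $\epsilon>0$, even if $K$ is an arbitrary function of the bound on the parameters.

### 4.3 Separation from Thompson Sampling

Consider the additive variant in [15], which fits least squares after adding $N(0,1)$ noise to each reward. This is linear TS with a flat prior and no inflation. It selects arm 1 if its prediction is at least the known mean of arm 2, or if the context lies outside the span of the earlier contexts of arm 1.

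**Proposition 1.** *On every instance $I(v,p)$, this algorithm has $\mathbb E[R(T)]\le C$ for all $T$.*

The proof is in Appendix C. Exponential weights and TS agree without features, but on these instances their regrets are near-linear and constant respectively.

### 4.4 Learning Both Arms

We can remove the knowledge of arm 2 if the pseudo-samples have moderate size and the contexts need not be i.i.d.

**Theorem 3.** *Suppose that each arm's pseudo-sample satisfies $\sum_i(1+\|z_i\|)\le M$. Let $T\ge(BM)^C$ and $d\ge\log T$. There are parameters of norm at most $3B$ and a deterministic sequence of contexts for which WB, run on both arms, has*
$$\mathbb E[R(T)]\ge T^{1-\gamma}/d .$$
*The sequence has empirical mean zero. Its empirical covariance is a multiple of the identity that depends only on $d$ and $T$.*

*Proof.* The full argument is in Appendix D. We add a context that has a very small component along $v$ and on which arm 2 is clearly better. Repeating it lets arm 2 learn the direction $v$ while arm 1 does not. ∎

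The covariance is determined before the pseudo-samples are chosen. Theorem 3 therefore also covers pseudo-samples computed from it, including the $4d$ examples recommended in [15].

## 5 Discussion

We showed that no initial set of pseudo-examples makes weighted bootstrapping near-optimal for logistic bandits. This answers the question of [15] in the negative for the procedure proposed there.

Our results have limits. Theorem 1 allows random pseudo-samples, but in Theorems 2 and 3 the instance depends on the pseudo-sample itself. We did not optimize $B$, and we do not know whether a tuned pseudo-sample gives $\tilde O(\sqrt T)$ regret when both the dimension and the parameter bound are fixed. The bounds also do not cover pseudo-examples added during the interaction, as in [8, 16], or weights whose variance grows with $d$. These are natural places to look for a positive result.

## A Proof for Theorem 1

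We begin with two standard tail bounds.

**Proposition 2.** *Let the $w_i$ be independent $\mathrm{Exp}(1)$ variables and let $t\ge0$.*

*(a) If all $c_i<1$, then $\mathbb P(\sum_ic_iw_i\ge-t)\le e^t\prod_i(1-c_i)^{-1}$.*

*(b) If all $|c_i|\le1$, then with probability at least $1-2e^{-t}$,*
$$\Big|\sum_ic_i(w_i-1)\Big|\le\inf_{0<\epsilon\le1/2}\Big(\epsilon\sum_ic_i^2+\frac t\epsilon\Big)\le2\sqrt{t\textstyle\sum_ic_i^2}+4t .$$

*Proof.* Both are Chernoff bounds. Use $\mathbb Ee^{sw}=(1-s)^{-1}$ for $s<1$, and $\mathbb Ee^{s(w-1)}\le e^{s^2}$ for $|s|\le1/2$. ∎

We now prove Theorem 1. The contexts are positive, so WB selects the arm with the larger $\tilde\theta_j$, independently of the current context. We may therefore draw in advance an i.i.d. sequence of examples for each arm. For $r>0$, strict convexity shows that $\tilde\theta_j-r$ has the same sign as
$$-rF'(r)=\sum_iw_i\psi(rz_i).\tag{1}$$

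**An unlucky history for arm 1.** Choose $a>0$ and $N$ so that the following event $\mathcal A$ has positive probability: $Z_1$ has at most $N$ points, and none lies in $(0,a)$. Let
$$\kappa=e^{-ra/2},\qquad \pi=g(-6)/r.$$
Fix $r\ge2$ so large that $4\kappa<1$ and $\pi\ge(4\kappa)^\gamma$.

We have $\psi(s)\le0$ for $s\le0$, and $\psi(s)\le se^{-s}\le e^{-s/2}$ for $s>0$. So on $\mathcal A$, every $z\in Z_1$ has $\psi(rz)\le\kappa$.

Call an observed example $z$ *bad* if $z\le-1/r$. A bad example has $\psi(rz)\le-1/2$. A context in $[1/r,2/r]$ with reward zero is bad, so each example of arm 1 is bad with probability at least $\pi$.

Suppose the history of arm 1 consists of $m$ bad examples. Divide (1) by $2\kappa$ and apply Proposition 2(a) to get
$$\mathbb P(\tilde\theta_1\ge r)\le2^N(4\kappa)^m .$$
Let $m=O(\log T)$ be the least integer that makes this at most $1/(4T)$. The event $\mathcal B$ that the first $m$ examples of arm 1 are bad has probability at least $(4\kappa)^{\gamma m}=\Omega(T^{-\gamma})$.

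**Arm 2 stays above $r$.** Given $Z_2$ and the sequence of arm 2, let $\epsilon_n$ be the probability that a sample based on its first $n$ examples is at most $r$. An observed example of arm 2 satisfies $|\psi(rz)|\le r$ and
$$\mathbb E\,\psi(rz)=\mathbb E\big[rx\,(g(2rx)-g(rx))\big]>0 .$$
A Chernoff bound for (1) shows that $\mathbb E[\epsilon_n\mid Z_2]$ decays geometrically. Hence $\sum_n\epsilon_n<\infty$ almost surely. Fix $n_0$ such that
$$\mathcal A'=\mathcal A\cap\Big\{\sum_{n\ge n_0}\epsilon_n\le1/4\Big\}$$
has positive probability.

Each $\epsilon_n$ is less than 1, because $Z_2$ has a positive point whose weight can be arbitrarily large. Likewise $Z_1$ has a negative point. So, given $Z_1$ and an empty history, $\tilde\theta_1<r$ has some probability $\beta>0$.

**The regret.** Condition on the pseudo-samples and both sequences, and assume $\mathcal A'\cap\mathcal B$. With probability $\beta^{n_0}\prod_{n<n_0}(1-\epsilon_n)$, we have $\tilde\theta_1<r<\tilde\theta_2$ in each of the first $n_0$ rounds.

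Suppose this happens, and arm 1 is later pulled for the $(m+1)$-th time in round $t$. In that round arm 1 has $m$ examples and arm 2 has $t-1-m\ge n_0$ examples. Also, either $\tilde\theta_1\ge r$ or $\tilde\theta_2\le r$. A union bound over $t$ shows that such a pull has probability at most $1/4+1/4$.

The event $\mathcal B$ is independent of the pseudo-samples and of the sequence of arm 2. Hence arm 1 is pulled at most $m$ times with probability at least
$$\tfrac12\,\mathbb P(\mathcal B)\;\mathbb E\Big[\mathbf 1_{\mathcal A'}\,\beta^{n_0}\prod_{n<n_0}(1-\epsilon_n)\Big]=\Omega(T^{-\gamma}),$$
since the expectation is positive and does not depend on $T$. The expected regret equals the expected number of pulls of arm 2 times $\mathbb E[g(3rx)-g(2rx)]>0$. This proves the theorem. ∎

## B Proof for Theorem 2

Let $z_1,\dots,z_N$ be the pseudo-sample of arm 1, and note that $N\ge d+1$. Put
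$$L=\log T,\qquad\lambda=\sqrt B,\qquad k=\lceil\gamma L/6\rceil,\qquad D=d\log N.$$
Then $1\le L\le d\le D$ and $\log(B/4)\ge48/\gamma$.

### B.1 A direction in which exploration fails

Call a unit vector $u$ *polarized* if the number of indices with $|\langle z_i,u\rangle|\ge1/\lambda$ is either zero or at least $d/4$.

**Lemma 1.** *Every subspace $U$ with $\dim U\ge d/4$ contains a polarized vector.*

*Proof.* Let $P$ be the orthogonal projection onto $U$. The convex hull of the points $\pm Pz_i$ is a symmetric polytope of full dimension in $U$. Take a facet, with unit normal $u\in U$ and distance $\rho>0$ from the origin. Then $|\langle z_i,u\rangle|\le\rho$ for all $i$.

The facet has at least $\dim U$ vertices and cannot contain both $Pz_i$ and $-Pz_i$. So equality holds for at least $\dim U$ indices. Hence $u$ is polarized, whether $\rho\ge1/\lambda$ or not. ∎

Let $W_k$ be a sum of $k$ further independent $\mathrm{Exp}(1)$ weights. We will show that, after $k$ zero rewards at $x^*$, arm 1 is pulled there only if
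$$\sum_{i=1}^Nw_i\,\psi(\langle z_i,v\rangle)\ge\frac{W_k}2-\frac1\lambda .\tag{2}$$
The next lemma makes (2) unlikely. Its second case is related to the need for a large enough pseudo-reward in bandits without features [3].

**Lemma 2.** *If $u$ is polarized, then (2) has probability at most $T^{-2}$ for some $v\in\{\pm u,\pm Bu\}$.*

*Proof.* Let $q(v)$ be the probability of (2). Put $a_i=\langle z_i,u\rangle$ and $V=\sum_i\min\{\lambda^2a_i^2,1\}$. It suffices to show $q(v)q(-v)\le T^{-4}$ for $v=u$ or $v=Bu$. We use the identity
$$(1-\mu\psi(s))(1-\mu\psi(-s))=1+\mu s\tanh(s/2)-\frac{\mu^2s^2}{4\cosh^2(s/2)} .\tag{3}$$

*Case $V\ge L/4$.* Take $\mu=1$ and write $y=|s|/2$. Since $\sinh y\ge y$, we have $y^2/\cosh^2y\le y\tanh y$ and $\tanh y\ge y/\sqrt{1+y^2}$. So (3) is at least $1+y\tanh y\ge\sqrt{1+y^2}$.

Drop $W_k$ from (2) and apply Proposition 2(a). Using $1+bt\ge(1+b)^{\min\{t,1\}}$ for $b,t\ge0$, we get
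$$q(Bu)q(-Bu)\le e^2\prod_i\Big(1+\frac B4\lambda^2a_i^2\Big)^{-1/2}\le e^2(B/4)^{-V/2}\le e^2T^{-6}\le T^{-4}.$$

*Case $V<L/4$.* Fewer than $d/4$ indices have $\lambda|a_i|\ge1$. Since $u$ is polarized, none does. Thus $\lambda|\psi(\pm a_i)|<1$ and $V=\sum_i\lambda^2a_i^2$.

With $\mu=\lambda$ and $s=a_i$, (3) is at least $1-\lambda^2a_i^2/4\ge e^{-\lambda^2a_i^2}$. Multiply (2) by $\lambda$ and apply Proposition 2(a):
$$q(u)q(-u)\le e^{2+V}(1+\lambda/2)^{-2k}\le T^3(B/4)^{-k}\le T^{-5}.\qquad∎$$

### B.2 The loss on observed examples

Let $h(s)=\min\{s^2,|s|\}$.

**Lemma 3.** *Let $|s^*|\le3$. Let $\sigma_1,\dots,\sigma_m$ be i.i.d. signs with $\mathbb P(\sigma_i=1)=g(s^*)$, independent of the weights, and put*
$$\ell(s)=\sum_{i\le m}w_i\,[f(\sigma_is)-f(\sigma_is^*)].$$
*There are absolute constants $c_0,C_0>0$ such that, with probability at least $1-6e^{-7d}$, for all $s$,*
$$\ell(s)\ge c_0\,m\,h(s-s^*)\,\mathbf 1\{m\ge C_0d\}-Cd .$$

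*Proof.* Let $W=\sum_iw_i$. The variables $\sigma_if'(\sigma_is^*)$ are i.i.d., centered and bounded by 1. Apply Hoeffding's inequality to their sum, and apply Proposition 2(b) twice. With the stated probability, both $|W-m|$ and $|\ell'(s^*)|$ are at most $C(\sqrt{md}+d)$.

Suppose $m\ge C_0d$ with $C_0$ large. Then $W\ge m/2$, so $\ell''(s)=Wg(s)g(-s)\ge cm$ on $[-4,4]$. By convexity,
$$\ell(s)\ge2c_0m\,h(s-s^*)-C\sqrt{md}\,|s-s^*| .$$
The subtracted term is at most $c_0mh(s-s^*)+Cd$. This follows from the AM–GM inequality if $|s-s^*|\le1$, and from $m\ge C_0d$ otherwise.

If $m<C_0d$, then $\ell\ge-4W\ge-Cd$. ∎

Our instances use at most $d+1$ contexts up to sign, and their logits lie in $[-3,3]$. When arm $j$ is pulled at $x$ or at $-x$, its example is $x$ with probability $g(\langle x,\theta_j^*\rangle)$ and is $-x$ otherwise. We can therefore draw in advance a sequence of signs for each arm and each pair $\pm x$. For each round, we also draw a weight for every pseudo-example and every position in these sequences.

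With $v$ given by Lemma 2, define three events.

- $\mathcal G$: the bound of Lemma 3 holds for every round, sequence and length $m\le T$. It fails with probability at most $12(d+1)T^2e^{-7d}\le1/T$.
- $\mathcal N$: inequality (2) holds in no round, where $W_k$ is the total weight of the first $k$ positions of arm 1 at $x^*$. It fails with probability at most $1/T$.
- $\mathcal B$: the first $k$ examples of arm 1 at $x^*$ all equal $-x^*$. Its probability is $g(-3)^k\ge e^{-4k}\ge e^{-4}T^{-2\gamma/3}$.

### B.3 Large pseudo-samples

A very large pseudo-sample could outweigh the observations at $\pm e_l$. We show that such a pseudo-sample already fails with a single context.

**Lemma 4.** *At least one of the following holds.*

*(a) For some unit vector $u$, the sample with empty history satisfies $\mathbb P(\langle u,\tilde\theta_1\rangle\ge2)\le T^{-2}$.*

*(b) With $Q=CD^5$, we have $\sum_i\min\{\|z_i\|^2,1\}\le Q$ and $\big\|\sum_{\|z_i\|\le1}z_i\big\|\le Q$.*

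*Proof.* By Sauer's lemma, open half-spaces cut out at most $(N+1)^{d+1}\le e^{4D}$ index sets $J$. Write $w(J)=\sum_{i\in J}w_i$. By Proposition 2(b), there is an event $\mathcal E$ of probability at least $1-2e^{-3D}\ge1-T^{-2}$ on which
$$\big|w(J)-|J|\big|\le\epsilon|J|+7D/\epsilon\quad\text{for all such }J\text{ and all }\epsilon\in(0,1/2].\tag{4}$$

Assume that (a) fails. Let $\Theta$ be the set of samples produced by weights in $\mathcal E$ with an empty history. For every unit $u$, some $\theta\in\Theta$ has $\langle u,\theta\rangle\ge2$. By separation, the convex hull of $\Theta$ contains the unit ball.

*A convex surrogate.* Define $G$ on $[-1,\infty)$ by $G(0)=0$ and $G'(y)=1-\min\{y,1\}/15$. The function $\phi=G\circ f$ is continuously differentiable. Except at one point,
$$\phi''(s)=G'(f(s))\,g(s)g(-s)-\tfrac1{15}\mathbf 1\{f(s)<1\}\,g(-s)^2\ge\tfrac12f''(s),$$
because $f(s)<1$ implies $g(-s)\le1\le6g(s)$. Hence $\phi$ is convex, and
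$$\phi(s)\ge\max\{-1,-s/2\},\qquad\phi(s)+\phi(-s)\ge\log\cosh(s/2)\ge\tfrac1{10}\min\{s^2,1\}.\tag{5}$$

*Removing the weights.* Fix $\theta\in\Theta$ and its weights, and let $f_i=f(\langle z_i,\theta\rangle)$. The sets $J_y^+=\{i:f_i>y\}$ and $J_y^-=\{i:f_i<-y\}$ are cut out by half-spaces. Since $F(\theta)\le F(0)=0$,
$$\int_0^\infty w(J_y^+)\,dy-\int_0^1w(J_y^-)\,dy\le0 .$$
Let $y^*$ be the least $y\ge1$ with $|J_y^+|\le6300D$, and put $S_\theta=J^+_{y^*}$. We compare weights with counts in three ranges.

- For $1\le y<y^*$, (4) with $\epsilon=1/30$ gives $w(J_y^+)\ge G'(y)|J_y^+|$.
- For $1/N\le y<1$, (4) with $\epsilon=y/15$ gives $w(J_y^+)\ge G'(y)|J_y^+|-105D/y$ and $w(J_y^-)\le G'(-y)|J_y^-|+105D/y$.
- For $0<y<1/N$, the same two inequalities hold with error $2N+14D$, by (4) with $\epsilon=1/2$.

Integrating, and using $G(y^*)\ge0$, we obtain
$$\sum_{i\notin S_\theta}\phi(\langle z_i,\theta\rangle)\le\sum_iG(\min\{f_i,y^*\})\le CD\log N\le CD^2 .\tag{6}$$

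*Using convexity.* By Carathéodory's theorem, each of the $2d$ signed coordinate vectors is a convex combination of at most $d+1$ points of $\Theta$. Let $S$ be the union of the sets $S_\theta$ over all these points, so that $|S|\le CD^3$. Since $\phi\ge-1$, replacing $S_\theta$ by $S$ increases the left side of (6) by at most $|S|$. Convexity then gives
$$\sum_{i\notin S}\phi(\langle z_i,b\rangle)\le CD^3\quad\text{for each signed coordinate vector }b.\tag{7}$$

Sum (7) over $b$, apply the second part of (5), and add back the indices in $S$. This gives $\sum_i\min\{\|z_i\|^2,1\}\le CD^4$. In particular, at most $CD^4$ vectors have norm above 1.

In (7), bound $\phi$ below by $-1$ for those vectors and by $-s/2$ for the others. After adding back $S$, every coordinate of $\sum_{\|z_i\|\le1}z_i$ is at most $CD^4$ in absolute value. This proves (b). ∎

### B.4 Reduction to one dimension

**Lemma 5.** *Suppose that Lemma 4(b) holds. There are a vector $v$ as in Lemma 2, an integer $n$ with $Cd\le n\le(BD)^C$, and an event $\mathcal G'$ of probability at least $1-1/T$ with the following property. In $I(v,p)$, on $\mathcal G\cap\mathcal G'\cap\mathcal N\cap\mathcal B$, we have $\langle x^*,\tilde\theta_1\rangle<2$ whenever arm 1 has exactly $k$ examples at $x^*$ and at least $n$ on each axis $\pm e_l$.*

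*Proof.* *Choice of direction.* Call $z_i$ *long* if $\|z_i\|>H$, where $H=10\lambda\sqrt d$. There are at most $Q$ long vectors. We claim that some polarized $u$ satisfies
$$\langle z_i,u\rangle=0\quad\text{or}\quad|\langle z_i,u\rangle|\ge\frac{\|z_i\|}{2Q\sqrt d}\qquad\text{for every long }z_i.\tag{8}$$

If fewer than $d/2$ vectors are long, apply Lemma 1 to their orthogonal complement.

Otherwise, draw $u$ uniformly from the sphere. For $d\ge3$, a coordinate of $u$ has density at most $\sqrt d/2$. Hence $\mathbb P(|\langle z,u\rangle|<\epsilon\|z\|/\sqrt d)\le\epsilon$, and (8) fails with probability at most $1/2$. Each long vector has $|\langle z_i,u\rangle|<1/\lambda$ with probability at most $1/10$. By Markov's inequality, more than half of them do so with probability at most $1/5$. So a suitable $u$ exists.

Let $v$ be given by Lemma 2 for this $u$.

*Choice of constants.* Let $\mathcal G'$ be the event that, in every round,
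$$\sum_iw_i\min\{\|z_i\|^2,1\}\le16Q,\qquad\Big\|\sum_{\|z_i\|\le1}w_iz_i\Big\|\le16Q .$$
Apply Proposition 2(b), with $t=7d$ and $\epsilon=1/2$, to the first sum and to each coordinate of the second. Since we may assume $Q\ge d^2$, the event $\mathcal G'$ fails with probability at most $2(d+1)Te^{-7d}\le1/T$. For a large absolute constant $C_1$, put
$$\eta=\frac1{16\lambda BH^2Q},\qquad n=\big\lceil C_1QB/\eta^2\big\rceil .$$

*The minimizer on a hyperplane.* Suppose, for a contradiction, that $\langle x^*,\tilde\theta_1\rangle\ge2$ in a round as in the statement. Let $\theta'=2v+\xi$ minimize $F$ over $\xi\perp v$. The function $s\mapsto\min_{\xi\perp v}F(sv+\xi)$ is convex, and it is minimized at $\langle x^*,\tilde\theta_1\rangle$. It is therefore non-increasing on $[0,2]$, which gives
$$F(\theta')\le F(0)=0,\qquad\langle\nabla F(\theta'),v\rangle\le0 .\tag{9}$$

We first show that $\|\xi\|\le\eta$ by bounding the three parts of $F(\theta')$.

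- On $\mathcal G'$, the pseudo-examples contribute at least $-16Q(1+\|\theta'\|)$, because $f(s)\ge\max\{-1,-s/2\}$.
- The examples $-x^*$ contribute $f(-2)W_k\ge0$.
- On $\mathcal G$, the axes contribute at least $c_0n\sum_lh(\langle e_l,\xi\rangle)-Cd^2$. This is at least $c_0n\,h(\|\xi\|)-Cd^2$, since $y\mapsto\min\{y,\sqrt y\}$ is subadditive.

Thus (9) gives $n\,h(\|\xi\|)\le CQ(B+\|\xi\|)$. If $\|\xi\|>\eta$, the left side is at least $n\eta\|\xi\|$ and the right side is at most $2CQB\|\xi\|/\eta$. This is impossible for large $C_1$.

*The derivative along $v$.* Put $b_i=\langle z_i,v\rangle$ and $\zeta_i=\langle z_i,\xi\rangle$. The axes are orthogonal to $v$, so the second part of (9) reads
$$\sum_iw_i\,b_i\,g(-2b_i-\zeta_i)\ge g(2)W_k\ge W_k/2 .$$
For every real $b$, the function $s\mapsto b\,g(-sb)$ is non-increasing. Since $g$ is $1/4$-Lipschitz,
$$b\,g(-sb-\zeta)\le\psi(b)+|b\zeta|/4\qquad\text{for }s\ge1.\tag{10}$$
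Monotonicity also gives $b\,g(-2b-\zeta)\le\psi(b)$ if $b=0$ or $|\zeta|\le|b|$.

By (8) and $\eta\le1/(2Q\sqrt d)$, this last bound applies to every long vector. For the other vectors we use (10), together with
$$|b_i\zeta_i|\le B\eta\|z_i\|^2\le B\eta H^2\min\{\|z_i\|^2,1\}.$$
On $\mathcal G'$, the total weighted error is at most $16B\eta H^2Q=1/\lambda$. So (2) holds, which contradicts $\mathcal N$. ∎

### B.5 The regret

We now prove Theorem 2. If Lemma 4(a) holds, use $I(u,1)$. With probability at least $1-1/T$, arm 1 is never pulled. Hence $\mathbb E[R(T)]\ge\Delta(T-1)$.

Otherwise, take $v$ and $n$ from Lemma 5, and set $\tau=4nd$ and $p=1/(2\tau)$. We may assume $T>\tau$, since otherwise the claimed bound is trivial for large $C$.

Let $\mathcal A$ be the event that, in the first $\tau$ rounds, $x^*$ does not appear and arm 1 collects at least $n$ examples on each axis. The first requirement holds with probability at least $1/2$. For the second, we use the free exploration provided by symmetric contexts, as in [2]. Whatever the samples are, a context $\pm e_l$ with a uniform sign leads to arm 1 with probability $1/2$. Given the first requirement, the count on each axis is therefore binomial with mean at least $2n$. Hence
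$$\mathbb P(\mathcal A)\ge\tfrac12\big(1-de^{-n/4}\big)\ge\tfrac14 .$$

Let $X$ be the number of appearances of $x^*$ after round $\tau$. Then $\mathcal A$, $\mathcal B$ and $X$ are independent, and $\mathbb EX\ge pT-1$. On $\mathcal A\cap\mathcal B\cap\mathcal G\cap\mathcal G'\cap\mathcal N$, Lemma 5 shows that arm 1 is pulled at most $k$ times at $x^*$. So $R(T)\ge\Delta(X-k)_+$ on this event.

The last three events fail with total probability at most $3/T$, and $X\le T$. Therefore
$$\mathbb E[R(T)]\ge\Delta\Big[\tfrac14e^{-4k}(pT-1-k)-3\Big]\ge\frac{\Delta\,T^{1-2\gamma/3}}{32e^4\,nd}-1 .$$
Since $n\le(BD)^C$, this proves the theorem. ∎

## C Proof for Proposition 1

Regret is incurred only at $x^*$, which is orthogonal to all other contexts. The algorithm pulls arm 1 when $x^*$ first appears. After $m\ge1$ such pulls with mean reward $\bar y_m$, its prediction at $x^*$ has law $N(\bar y_m,1/m)$.

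Let $\zeta=\sqrt m\,(g(3)-\bar y_m)$ and $Y=\sqrt m\,\Delta-\zeta$, and let $\Phi$ be the standard normal distribution function. The expected number of mistakes between pulls $m$ and $m+1$ is at most $\mathbb E[1/\Phi(Y)-1]$.

We have $1/\Phi(y)-1\le e^{-y^2/2}$ for $y\ge0$, and $1/\Phi(y)\le Ce^{y^2}$ for $y<0$. Hoeffding's inequality gives $\mathbb P(\zeta\ge t)\le e^{-2t^2}$ for $t\ge0$. Integrating this tail gives $\mathbb E[e^{\zeta^2};\zeta>t]\le2e^{-t^2}$. Splitting at $\zeta=\sqrt m\,\Delta/2$, we obtain
$$\mathbb E[1/\Phi(Y)-1]\le e^{-m\Delta^2/8}+Ce^{-m\Delta^2/4}.$$
The sum over $m$ is an absolute constant. ∎

## D Proof for Theorem 3

We keep the notation of Appendix B, and note that $d<M\le T$. Apply Lemma 1 to $Z_1$ with $U=\mathbb R^d$, and let $v$ be given by Lemma 2. Define $x^*$ and the $e_l$ as in Section 4.1. For a large absolute constant $C_2$, put
$$A=C_2BM^2,\quad n_1=\lceil100A\rceil,\quad\delta=\frac1{28\,d\,n_1\lambda},\quad\eta=\frac\delta{6dBM^2},\quad n_2=\lceil A/\eta^2\rceil .$$

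**The instance.** Let
$$\theta_1^*=3v,\qquad\theta_2^*=\tfrac52v+e_1,\qquad x'=\tfrac12(e_1+\delta x^*).$$
The first $T'=\lfloor T/(2d+2)\rfloor$ rounds form three phases.

1. A block of $4n_1$ contexts $\pm x'$, followed for each $l$ by a block of $4n_2$ contexts $\pm e_l$. All signs are independent and uniform.
2. The context $x'$, repeated $n_2$ times.
3. The context $x^*$, repeated until round $T'$.

Since $T\ge(BM)^C$, phase 3 lasts at least $T'/2$ rounds.

We work on $\mathcal G\cap\mathcal N\cap\mathcal B$ and two further events. The first is that all weights are at most $7d$. It fails with probability at most $2(d+2)T^2e^{-7d}\le1/T$. The second is that each arm is pulled in at least a quarter of each block of phase 1. Each selection in that phase is a fair coin flip, so this fails with probability at most $2de^{-n_1/2}\le1/T$. All five events hold with probability at least $e^{-4k}-4/T$.

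**Accuracy on frequent contexts.** For either arm, $F(\tilde\theta_j)-F(\theta_j^*)\le0$. The pseudo-examples contribute at least
$$-\sum_iw_i(1+3B\|z_i\|)\ge-21dBM$$
to this difference. Suppose arm $j$ has $m\ge C_0d$ examples at one of the contexts $\pm x$. Then $\mathcal G$ gives $m\,h(\langle x,\tilde\theta_j-\theta_j^*\rangle)\le A$. Hence the error $|\langle x,\tilde\theta_j-\theta_j^*\rangle|$ is at most $1/10$ once $m\ge n_1$, and at most $\eta$ once $m\ge n_2$.

**Phase 2.** At $x'$, the true logit of arm 2 exceeds that of arm 1 by $1/2-\delta/4>1/5$. Both errors are at most $1/10$, so arm 2 is pulled throughout this phase. From then on, its errors at $x'$ and $e_1$ are at most $\eta$. Since $x^*=(2x'-e_1)/\delta$,
$$\langle x^*,\tilde\theta_2\rangle\ge\tfrac52-3\eta/\delta\ge2 .$$

**Phase 3.** Suppose that arm 1 is pulled at $x^*$ for the $(k+1)$-th time. Then $\tilde\theta_1=sv+\xi$ with $s\ge2$, $\xi\perp v$ and $\|\xi\|\le\eta\sqrt d$.

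Arm 1 has at most $4n_1$ examples $\pm x'$, and $\langle x',v\rangle=\delta/2$. With $b_i=\langle z_i,v\rangle$, the condition $\langle\nabla F(\tilde\theta_1),v\rangle=0$ gives
$$g(s)W_k\le\sum_{z_i\in Z_1}w_i\,b_i\,g(-sb_i-\langle z_i,\xi\rangle)+14\,d\,n_1\delta .$$
The last term equals $1/(2\lambda)$. By (10), the sum exceeds $\sum_iw_i\psi(b_i)$ by at most $\tfrac74d^{3/2}BM^2\eta\le1/(2\lambda)$. Thus (2) holds, which contradicts $\mathcal N$.

So arm 1 is pulled at most $k$ times in phase 3, and
$$\mathbb E[R(T')]\ge\big(g(3)-g(5/2)\big)\Big(\frac{T'}2-k\Big)\Big(e^{-4k}-\frac4T\Big)\ge\frac{c\,T^{1-2\gamma/3}}d\ge\frac{T^{1-\gamma}}d .$$
The last step uses $T\ge B^C$ with $C$ large. This bound is an average over the signs in phase 1, so it holds for some fixed choice of signs.

**The covariance.** For each of the first $T'$ contexts $x$, append $2d+1$ further contexts. These are $-x$, the two vectors $\pm\sqrt{1-\|x\|^2}\,x/\|x\|$, and an orthonormal basis of $x^\perp$ with both signs. Together with $x$, they sum to zero and their outer products sum to $2I$.

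Fill any remaining rounds with the zero context. The whole sequence has mean zero and covariance $(2T'/T)I$. Since $R(T)\ge R(T')$, this proves the theorem. ∎
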